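# A Short Convergence Proof for Traffic Engineering with Elastic Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lim and Tang state that primal and dual congestion control, combined with traffic engineering at irregular times, converges to a social optimum. We give a short proof based on one convexity estimate and one telescoping sum. We work in their model, with strictly concave utilities, smooth convex link costs and positive rates, and the update times need only tend to infinity. Rates and prices converge, and the traffic splits approach the optimal set. As in their argument, rates are held fixed at the instant of rerouting. This is automatic for primal users. If dual users instead recompute their rates at that instant, as the original equations literally prescribe, the statement is false, and we give a periodic orbit on two links. Convergence then still holds if no update lowers the social value and the dual users' utilities have bounded curvature along the trajectory.

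## I. INTRODUCTION

A service provider routes the traffic it measures so as to minimize a link cost. Its users adjust that traffic in response to congestion prices, so each side changes the problem that the other is solving. Lim and Tang [1] proposed prices that align the two sides. Their main result, Theorem 10 of [1], says that any mix of primal and dual users converges to a social optimum, however irregularly the provider reroutes. Their Theorems 7 and 9 are the all-primal and all-dual cases, and their Theorem 2 treats users who equilibrate between updates. Our aim is to *prove these results by one short argument that does not depend on the spacing of the updates*.

In the congestion control literature, the use of utility minus cost as a Lyapunov function goes back to Kelly, Maulloo and Tan [2], and the dual algorithm is developed in [3]. Joint rate control and routing is studied in [4], [5]. The proof in [1] builds on the Lyapunov idea. It identifies fixed points through the KKT conditions of three optimization problems and a change of variables, constructs two potential games, and shows that the potential increases. Convergence is inferred from this increase. A further step is needed there, because an increasing potential could stall below its maximum while the routing keeps changing. We know of no other proof of the theorem.

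Our tools come from convex optimization. Comparing an iterate with a point on the segment toward an optimum is a standard device, used for instance by Nesterov [6]. For the related analysis of alternating minimization, see Beck [7]. We also use a Bregman distance, as Alvarez, Bolte and Brahic [8, Proposition 4.1] do for a gradient flow with a fixed objective. Integral Lyapunov functions of the same kind are familiar in congestion control [9]. What we add is to combine two such distances, one anchored at the optimum and one re-anchored at each update. The resulting inequality telescopes over any schedule. We need no potential game, Lagrange multiplier or invariance principle, and we use no result of [1].

Section II gives the model and separates two readings of the dual algorithm at an update. Section III proves the convexity estimate, which immediately settles the case of equilibrating users. Section IV proves the main theorem under the reading used in the argument of [1], in which rates are held during an update. Section V shows that the theorem is false under the other reading and gives a condition that restores it. Section VI concludes.

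## II. MODEL FORMULATION

We follow the notation of [1]. Superscripts refer to users, the subscript $l$ to links, and the subscript $n$ to updates. A bar marks an optimal quantity. Inequalities between vectors hold in every coordinate.

There are $N$ users. User $i$ sends at rate $x^i$ and has a link-path incidence matrix $H^i$. Its traffic is split over its paths by a probability vector $q^i$. Let $H=[H^1\ \cdots\ H^N]$ and $Q=\mathrm{diag}(q^1,\dots,q^N)$, and let $\mathcal Q$ be the compact set of all such $Q$. The routing matrix $R=HQ$ has columns $R^i$, and the link loads are $f=Rx$. With utilities $U^i$ and link costs $\Phi_l$, put

$$U(x)=\sum_i U^i(x^i),\qquad C(f)=\sum_l\Phi_l(f_l).$$

The *social value* is

$$S(x,Q)=U(x)-C(HQx), \tag{1}$$

and the link prices are $p=\nabla C(f)$. We assume the following throughout.

**A1.** Each $U^i$ is increasing, strictly concave and continuous on $[0,\infty)$, and differentiable on $(0,\infty)$. The value $U^i(0)=-\infty$ is allowed. Each $\Phi_l$ is increasing, convex and continuously differentiable on $[0,\infty)$.

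**A2.** For every $Q\in\mathcal Q$, the function $S(\cdot,Q)$ has a maximizer over $x\ge0$, and this maximizer is positive.

A *best response* to $x$ is any $Q\in\mathcal Q$ minimizing $C(HQx)$. The traffic engineer acts at times $t_1<t_2<\cdots$ with $t_n\to\infty$. At $t_n$ it observes the rates $x_n=x(t_n^-)$ and installs a best response $Q_n$ to them, which stays in force until $t_{n+1}$. Ties may be broken in any way. We put no upper or lower bound on the gaps $t_{n+1}-t_n$.

Each user is either primal or dual. A primal user follows

$$\dot x^i=\kappa^i(x^i)\left[(U^i)'(x^i)-(R^i)^Tp\right]. \tag{2}$$

A dual user responds to filtered prices $\phi$:

$$(U^i)'(x^i)=(R^i)^T\phi,\qquad \dot\phi=p-\phi. \tag{3}$$

While $Q$ is fixed, the dual user's feedback $y^i=(R^i)^T\phi$ therefore satisfies

$$(U^i)'(x^i)=y^i,\qquad \dot y^i=(R^i)^Tp-y^i. \tag{4}$$

**A3.** For a primal user, $\kappa^i$ is continuous and positive on $(0,\infty)$. For a dual user, $(U^i)''$ exists and is negative on $(0,\infty)$. The trajectory is defined for all $t\ge0$, and $x(t)>0$.

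Assumptions A1 and A2 come from [1]. Assumption A3 spells out what is implicit there: the analysis divides by $(U^i)''$, a user with zero gain cannot move, and the equations have no rule for a rate that reaches zero.

It remains to say what happens to a dual user when $R^i$ changes. There are two readings.

* *Held feedback.* The value $y^i$ is carried across the update and continues to obey (4), so $x$ is continuous. An edge router can do this by filtering the price $(R^i)^Tp$.
* *Recomputed feedback.* The value $y^i$ is reset to $(R^i)^T\phi$ with the new $R^i$, so $x^i$ may jump.

Equation (3), imposed at all times, gives the second reading. The proofs in [1] use the first, since they treat an update as a move of the engineer alone, with the rates unchanged. The readings coincide when all users are primal.

Between updates, both kinds of user obey one equation. Let $g=\nabla_xS(x,Q)$, so that $g^i=(U^i)'(x^i)-(R^i)^Tp$. Differentiating the first equation in (4) gives $(U^i)''(x^i)\dot x^i=-g^i$. Hence

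$$\dot x^i=m^i(x^i)\,g^i, \tag{5}$$

where $m^i=\kappa^i>0$ for a primal user and $m^i=-1/(U^i)''>0$ for a dual user. In particular, between updates,

$$\dot S=\sum_i m^i(x^i)\,(g^i)^2\ge0. \tag{6}$$

## III. BEST RESPONSE AND THE GAUSS-SEIDEL SYSTEM

We begin with a routine fact, which reduces convergence of the state to convergence of the social value.

**Lemma 1.** *Every set $\{(x,Q):S(x,Q)\ge s\}$ is compact, so $S$ attains a maximum $\bar S$. All maximizers have the same rates $\bar x>0$ and the same prices $\bar p$. If $S(x,Q)\to\bar S$ along a sequence or trajectory, then $x\to\bar x$, $p\to\bar p$, and the distance from $Q$ to the set of optimal splits tends to zero.*

*Proof:* The set is closed. Suppose it contains points $(x_n,Q_n)$ with $\epsilon_n=1/\|x_n\|\to0$. Pass to a subsequence with $Q_n\to Q$ and $\epsilon_nx_n\to d\ne0$, and let $a$ maximize $S(\cdot,Q)$. By concavity,

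$$S\big((1-\epsilon_n)a+\epsilon_nx_n,\,Q_n\big)\ge(1-\epsilon_n)S(a,Q_n)+\epsilon_ns.$$

In the limit $S(a+d,Q)\ge S(a,Q)$. This is impossible, since a strictly concave function has only one maximizer.

The achievable pairs $(x,f)$ form a convex set, being a linear image of the nonnegative path flows. Averaging two optimal pairs shows that their rates agree and that each $\Phi_l$ is affine between their loads. Their prices thus agree too, and A2 gives $\bar x>0$. Finally, if $S\to\bar S$, the state eventually lies in a compact set and all its limit points are maximizers. ∎

We call the conclusion of Lemma 1 *convergence to the social optimum*. Fix a maximizer $(\bar x,\bar Q)$ and let $\bar f=H\bar Q\bar x$.

The next lemma is the key estimate. After a best response, the users can recover a fixed part of any remaining gap by moving toward $\bar x$, with no further rerouting.

**Lemma 2.** *Let $Q_n$ be a best response to $x_n>0$, and suppose $\liminf_n S(x_n,Q_n)\ge\sigma$ for some real $\sigma<\bar S$. Then there are $\theta\in(0,1)$ and $\delta>0$ such that the points $z_n=(1-\theta)x_n+\theta\bar x$ satisfy*

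$$S(z_n,Q_n)\ge\sigma+\delta\quad\text{for all large }n. \tag{7}$$

*Proof:* Write $f=HQ_nx_n$ and $p=\nabla C(f)$. The derivative of the cost with respect to $q^i_j$ is $x_n^i$ times the price of path $j$. Since $x_n^i>0$, a best response uses only each user's cheapest paths, for otherwise a small shift of traffic would lower the cost. (This is the familiar condition of Gallager [10].) At the prices $p$, the split $Q_n$ is therefore a cheapest way to carry any rates, and in particular

$$p^THQ_n\bar x\le p^T\bar f. \tag{8}$$

The $x_n$ are bounded by Lemma 1, and $\nabla C$ is uniformly continuous on bounded sets. So, with an error $o(\theta)$ that is uniform in $n$,

$$\begin{aligned}
C(HQ_nz_n)&=C(f)+\theta\,p^T(HQ_n\bar x-f)+o(\theta)\\
&\le C(f)+\theta\,p^T(\bar f-f)+o(\theta)\\
&\le(1-\theta)C(f)+\theta\,C(\bar f)+o(\theta),
\end{aligned}$$

by (8) and the convexity of $C$. Subtracting this from $U(z_n)\ge(1-\theta)U(x_n)+\theta U(\bar x)$ gives

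$$\liminf_n S(z_n,Q_n)\ge\sigma+\theta(\bar S-\sigma)-o(\theta).$$

The right side exceeds $\sigma$ for small $\theta$. ∎

Theorem 2 of [1] follows at once.

**Theorem 3.** *Assume A1 and A2. Let $Q_n$ be a best response to $x_n$, and let $x_{n+1}$ maximize $S(\cdot,Q_n)$. Then this Gauss-Seidel system converges to the social optimum.*

*Proof:* The rates are positive after the first step. Neither kind of step lowers $S$, so its values increase to a limit $\sigma$. If $\sigma<\bar S$, Lemma 2 gives

$$\sigma\ge S(x_{n+1},Q_n)\ge S(z_n,Q_n)\ge\sigma+\delta$$

for large $n$, a contradiction. Now apply Lemma 1. ∎

## IV. HETEROGENEOUS USERS AND IRREGULAR UPDATES

We now prove the main theorem. The users may no longer have time to reach the value $S(z_n,Q_n)$. We show that they still make progress toward $\bar x$ in proportion to the time they are given.

**Theorem 4.** *Assume A1–A3 and held feedback. For any mix of primal and dual users, and any update times $t_n\to\infty$, the process converges to the social optimum.*

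*Proof:* The social value does not fall between updates, by (6). It does not fall at an update, since $x$ is unchanged and $Q_n$ is a best response. It therefore increases to a limit $\sigma$. By Lemma 1, it suffices to rule out $\sigma<\bar S$. In that case, take $\theta$, $\delta$ and $z_n$ from Lemma 2.

For positive vectors $a$ and $x$, define

$$D_a(x)=\sum_i\int_{a^i}^{x^i}\frac{s-a^i}{m^i(s)}\,ds .$$

(A dual user's term is $U^i(x^i)-U^i(a^i)-(U^i)'(x^i)(x^i-a^i)$.) Then $D_a\ge0$ and $D_a(a)=0$, and (5) gives

$$\frac{d}{dt}D_a(x(t))=g^T(x-a).$$

Let $n$ be large enough for (7). On $(t_n,t_{n+1})$, concavity of $S(\cdot,Q_n)$ yields

$$\begin{aligned}
\frac{d}{dt}\Big[(1-\theta)D_{x_n}(x)+\theta D_{\bar x}(x)\Big]&=g^T(x-z_n)\\
&\le S(x,Q_n)-S(z_n,Q_n)\le-\delta.
\end{aligned} \tag{9}$$

The term $D_{x_n}(x)$ is zero at $t_n$ and nonnegative at $t_{n+1}$. Integrating (9) therefore gives

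$$\theta D_{\bar x}(x_{n+1})\le\theta D_{\bar x}(x_n)-\delta\,(t_{n+1}-t_n). \tag{10}$$

Sum (10) over $n$. Since $t_n\to\infty$, we get $D_{\bar x}(x_n)\to-\infty$, contradicting $D_{\bar x}\ge0$. ∎

*Remark.* Since $p\to\bar p$, the filtered prices $\phi$ also tend to $\bar p$. Positivity of the rates is automatic if they start positive and $(U^i)'(0^+)=\infty$, as for $\alpha$-fair utilities. Indeed, the prices stay bounded by Lemma 1 and the monotonicity of $S$, so $g^i>0$ whenever $x^i$ is small.

If the optimal split is unique, Theorems 3 and 4 give $Q\to\bar Q$. Otherwise, convergence of $Q$ to the optimal set is all that can hold in general. This is so even under the rule of [1], which keeps the current split whenever it is a best response.

**Example 1.** (Ties keep the split moving) One user with $U(x)=4\sqrt x$ has three parallel links with costs $f^2/2$, $f$ and $f$. Here $\bar x=4$. A best response to $x\in(1,4)$ puts the fraction $1/x$ on the first link and divides the rest arbitrarily. For such a split, $\partial S/\partial x$ is positive at $x$ and negative at $4$. Starting from $x_1=2$, the rates $x_n$ thus increase strictly and stay below $4$. Every update must then choose a new split, and each can divide the traffic on the last two links differently.

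## V. RECOMPUTING THE DUAL FEEDBACK

With recomputed feedback, an update moves the dual rates as well as the split, and the social value can fall. The following example shows that Theorems 9 and 10 of [1] are false under this reading.

**Example 2.** (A periodic orbit) One dual user with $U(x)=\sqrt x$ has two parallel links with costs $\Phi_1(f)=f^2/2$ and $\Phi_2(f)=f$. Let $q$ be the fraction sent on link 1. The unique best response to $x$ is $q=\min\{1,1/x\}$. Start with $\phi_2=1$, which then stays constant. Equation (3) becomes

$$x=\frac{1}{4(q\phi_1+1-q)^2},\qquad \dot\phi_1=qx-\phi_1 .$$

Start with $q=1$ and $\phi_1=1/8$, and consider two phases, in both of which $\phi_1\in[1/8,1/4]$.

1. While $q=1$, we have $x=1/(4\phi_1^2)\in[4,16]$ and $\dot\phi_1\ge15/4$. So $\phi_1$ reaches $1/4$ in finite time. The engineer updates at that moment, observes $x=4$, and sets $q=1/4$.
2. While $q=1/4$, we have $x=4/(3+\phi_1)^2<4/9$ and $\dot\phi_1<1/9-1/8$. So $\phi_1$ returns to $1/8$ in finite time. The engineer updates at that moment, observes $x<1$, and sets $q=1$.

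The initial state has recurred. The rate alternates forever between values of at least $4$ and values below $4/9$. Assumptions A1–A3 hold, and the gaps between updates take only two values. No load exceeds $16$, so a steep capacity penalty above that level would change nothing.

In this example, the second update drops the social value from a positive number to $-124$. The argument of [1] rests on the premise that such drops do not occur. Under that premise and a curvature bound, our proof also covers recomputed feedback.

**Theorem 5.** *Assume A1–A3 and recomputed feedback. Suppose that no update, including the resulting jump in rates, lowers $S$. Suppose also that $(U^i)''(x^i(t))$ is bounded in $t$ for each dual user. Then, for any update times $t_n\to\infty$, the process converges to the social optimum.*

*Proof:* Again $S$ increases to a limit $\sigma$, and the rates are bounded. Suppose $\sigma<\bar S$. Since $S(x_n,Q_n)\ge S(t_n^-)\to\sigma$, Lemma 2 applies. Choose $b$ and $\mu>0$ such that $|x^i-z_n^i|\le b$ and $m^i(x^i)\ge\mu$ for all dual users, at all times and for all $n$.

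Define $D_a$ using only the primal users, whose rates do not jump. The derivative in (9) then lacks the dual users' terms. Since $b|g^i|\le\delta/(2N)+Nb^2(g^i)^2/(2\delta)$, that derivative is at most

$$-\delta+b\sum_{i\text{ dual}}|g^i|\;\le\;-\frac\delta2+c\,\dot S,\qquad c=\frac{Nb^2}{2\delta\mu},$$

where we used (6). Hence (10) holds with $\delta/2$ in place of $\delta$ and with the extra term $c\,[S(t_{n+1}^-)-S(t_n^+)]$ on the right. These extra terms have a finite sum, because $S$ is nondecreasing and bounded. Summing over $n$ gives the same contradiction. ∎

*Remark.* When no update lowers $S$, the curvature bound holds if $(U^i)''$ is continuous on $[0,\infty)$. It also holds if $(U^i)''$ is continuous on $(0,\infty)$ and $(U^i)'(0^+)=\infty$. In the latter case $p$ and $\phi$ are bounded, so (3) keeps $x^i$ away from zero.

## VI. CONCLUSION

We have proved the convergence theorem of Lim and Tang for positive rates that are held during rerouting, with any mix of users and any update times tending to infinity. The proof has two steps. A best response leaves the users room to improve by moving toward the optimal rates, and their progress is proportional to elapsed time however that time is divided. If dual feedback is recomputed at each update, the process can cycle. Filtering the feedback at the edge router removes this failure.
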